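# On support vector models with a fixed penalty in derivative-free trust-region algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Support vector regression yields accurate models for derivative-free trust-region algorithms when its penalty parameter $C$ is raised as the sampling radius $\delta$ shrinks. We ask what happens when $C$ stays fixed. The model gradient is then $O(\delta)$ whatever the true gradient is, so the usual theory does not apply. For objectives with a Lipschitz gradient and a bounded level set, and for tubes of width $o(\delta)$, we study whether the two-radius algorithm of Verdério et al. (2017) still has a stationary accumulation point.

Without constraints, and with steps at least as good as the Cauchy step, the answer is positive for linear models and for quadratic models centered at the iterate once $\beta C$ exceeds the poisedness constant. Here $\beta$ is the parameter of the criticality test. For thin tubes and small initial radii, this threshold is sharp up to an additive 1. The uncentered quadratic kernel also needs a cosine attached to the sample set to be at least $1/3$. On the coordinate stencil with $\beta C>1/2$, it succeeds for all objectives exactly when the dimension $n$ is at most 9.

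With constraints and $n\ge2$, no fixed penalty suffices for the linear and centered models. On every closed convex set other than the whole space or a point, a rotation of any given nondegenerate sample pattern makes the algorithm stall on a convex objective. We remove this failure for linear models by adding one constraint to the dual regression problem and stepping along the projected gradient. Under a poisedness condition that allows feasible sample points, the new method converges with a fixed penalty on every closed convex set.

**Keywords** Derivative-free optimization · Trust region · Support vector regression · Poisedness · Convex constraints

**Mathematics Subject Classification** 90C56 · 65K05 · 90C30

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and only values of the smooth function $f$ can be computed.

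Verdério et al. (2017), building on Conejo et al. (2013), solve (1) by a trust-region algorithm with a sampling radius $\delta_k$ and a trust-region radius $\Delta_k$. They prove convergence when the models $m_k$ satisfy

$$\|\nabla f(y)-\nabla m_k(y)\|\le\kappa_m\delta_k\qquad\text{for all } y\in B(x^k,\delta_k). \tag{2}$$

For support vector regression, they obtain (2) by raising the penalty parameter $C$ until the data are fitted to within $O(\delta_k^2)$. Their experiments, however, use the fixed value $C=10^8$, which they found more efficient. We ask whether the algorithm converges with a fixed penalty.

The convergence theories that we know do not decide this. Accuracy of type (2) underlies the analyses by Conn et al. (2009), by Hough and Roberts (2022) and Roberts (2024) for convex constraints, and by Chaudhry and Scheinberg (2025) and Chaudhry et al. (2026) for complexity. Bandeira et al. (2014) require it with some probability, and Carter (1991) requires a relative gradient error below one. With a fixed penalty the model gradient is $O(\delta_k)$, so none of these conditions is available when $\delta_k$ is small compared with $\|\nabla f(x^k)\|$.

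The answer depends on a polytope $Z$ determined by the sample set. For small radii, regression replaces the gradient by a point of $Z$ that maximizes the inner product with it. We prove the following.

- Without constraints, the inradius of $Z$ gives the threshold on $C$. For the uncentered quadratic kernel, a cosine of $Z$ must also be at least $1/3$ (Theorems 2 and 3).
- With constraints and $n\ge2$, linear and centered quadratic models can stall whenever $\delta_kC_k$ is bounded, where $C_k$ is the penalty at iteration $k$. This happens however well poised the sample sets are (Theorem 4).
- A modified linear regression converges with a fixed penalty on every $\Omega$, under a poisedness condition (Theorem 5).

Several ingredients have precedents. Polytopes of bounded multipliers were used for support vector classification by Bennett and Bredensteiner (2000) and Bern and Eppstein (2001). The metric induced by a kernel appears in Amari and Wu (1999). On the coordinate stencil, the limiting direction of the linear model is that of sign gradient descent (Balles et al. 2020). That projecting a rescaled gradient may destroy descent is classical (Bertsekas 1982), and direct search meets a similar difficulty at constraints (Kolda et al. 2003).

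The experiments of Verdério et al. (2017) also keep the tube fixed and leave the geometry uncontrolled. We do not analyze those two choices, and our examples do not contradict their theorems.

Two hypotheses are used throughout, where $x^0\in\Omega$ is the starting point.

**A1** *The gradient $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.*

**A2** *The level set $\{x\in\Omega\mid f(x)\le f(x^0)\}$ is bounded.*

### 1.1 Structure of the paper

Section 2 recalls the algorithm and proves convergence under a condition that does not involve model accuracy. Section 3 introduces $Z$, and Sect. 4 describes the models. Section 5 treats unconstrained problems and Sect. 6 convex constraints.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $B(x,\delta)$ for a closed ball, $P_\Omega$ for the projection onto $\Omega$, and $e_i$ for the coordinate vectors. Stationarity is measured by

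$$\chi(x)=\|P_\Omega(x-\nabla f(x))-x\|,$$

which is Lipschitz continuous with constant $2+L$.

## 2 Trust-region algorithm

The model $m_k$ is a polynomial of degree at most two, with gradient $g_k$ at $x^k$ and Hessian $H_k$. Put $\pi_k=\|P_\Omega(x^k-g_k)-x^k\|$. A step $d^k$ must satisfy $x^k+d^k\in\Omega$, $\|d^k\|\le\Delta_k$ and, for a constant $\theta>0$,

$$m_k(x^k)-m_k(x^k+d^k)\ge\theta\pi_k\min\Big\{\frac{\pi_k}{1+\|H_k\|},\Delta_k,1\Big\}. \tag{3}$$

Let $\rho_k$ be the quotient of $f(x^k)-f(x^k+d^k)$ by the left side of (3).

**Algorithm 1** (Verdério et al. 2017)

*Data:* $x^0\in\Omega$, $\beta>0$, $\delta_0=\Delta_0>0$, $0<\tau_1<1\le\tau_2$, $0\le\eta<\eta_1<1$, $\eta_2\ge\eta_1$.

For $k=0,1,\dots$:

1. Build $m_k$ from sample points in $B(x^k,\delta_k)$.
2. If $\delta_k>\beta\pi_k$, set $x^{k+1}=x^k$ and $\delta_{k+1}=\tau_1\delta_k$, and choose $\Delta_{k+1}\in[\delta_{k+1},\Delta_k]$.
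3. Otherwise compute $d^k$. Set $x^{k+1}=x^k+d^k$ if $\rho_k\ge\eta$, and $x^{k+1}=x^k$ if not. Multiply both radii by $\tau_1$ if $\rho_k<\eta_1$, by $\tau_2$ if $\rho_k>\eta_2$ and $\|d^k\|=\Delta_k$, and by 1 in the remaining case.

We always have $\delta_k\le\Delta_k$, and $f(x^k)$ is nonincreasing.

### 2.1 Convergence analysis

The first lemma follows Lemma 3 of Verdério et al. (2017).

**Lemma 1** *Under A1 and A2, the sequences $\{x^k\}$ and $\{\Delta_k\}$ are bounded. If $\{H_k\}$ is bounded, then $\delta_k\to0$.*

*Proof* The iterates stay in the level set. The radius $\Delta_k$ grows only after an accepted step of length $\Delta_k$, and such a step is no longer than the diameter of that set.

An iteration that does not reduce $\delta_k$ has $\rho_k\ge\eta_1$ and $\pi_k\ge\delta_k/\beta$. By (3), it lowers $f$ by at least a constant times $\delta_k\min\{\delta_k,1\}$. If there are finitely many such iterations, $\delta_k$ eventually decays geometrically. Otherwise $\delta_k\to0$ along them, and every later radius is at most $\tau_2$ times the radius at the most recent one. ∎

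The following condition takes the place of (2).

**A3** *For each $\gamma>0$, the set $K_\gamma=\{k\mid\chi(x^k)\ge\gamma\}$ has these properties.*

*(a) For all large $k\in K_\gamma$, we have $\delta_k\le\beta\pi_k$.*

*(b) If $\Delta_k\to0$, there is $\mu>0$ such that, for all large $k\in K_\gamma$, we have $\rho_k\ge\eta_1$ and $f(x^k)-f(x^k+d^k)\ge\mu\|d^k\|$.*

**Theorem 1** *Suppose that A1–A3 hold and that $\{H_k\}$ is bounded. Then:*

*(i) $\liminf_k\chi(x^k)=0$;*

*(ii) $\chi(x^k)\to0$ if $\Delta_k\to0$, in particular if Step 2 always chooses $\Delta_{k+1}=\delta_{k+1}$.*

*Proof* (i) Suppose that $K_\gamma$ contains all large $k$. By A3(a), Step 2 is executed finitely often, so $\Delta_k/\delta_k$ is eventually constant. Lemma 1 gives $\Delta_k\to0$. By A3(b), the radii are then eventually nondecreasing, which is absurd.

(ii) Suppose that $\chi(x^k)\ge2\gamma$ for infinitely many $k$. For such a $k$, let $j>k$ be the first index with $\chi(x^j)<\gamma$, which exists by (i). If $k$ is large, A3(b) applies to iterations $k,\dots,j-1$ and gives

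$$f(x^k)-f(x^j)\ge\mu\|x^k-x^j\|\ge\mu\gamma/(2+L).$$

This contradicts the convergence of $\{f(x^k)\}$. ∎

We say that the algorithm *converges* when (i) and (ii) hold. It *stalls* when $x^k=x^0$ for all $k$ although $\chi(x^0)>0$.

## 3 Sample set geometry

Fix $p\ge1$. A *pattern* is a list $S=(s^0,\dots,s^p)$ of points of $B(0,1)$ with $s^0=0$. The sample points at iteration $k$ are $x^k+\delta_ks^i$, for a pattern $S_k$. Define

$$\mathcal A=\Big\{a\in\mathbb R^{p+1}\ \Big|\ \|a\|_\infty\le1,\ \sum_ia_i=0\Big\},\qquad z(a)=\sum_ia_is^i,\qquad Z(S)=z(\mathcal A).$$

The polytope $Z(S)$ is symmetric about the origin and lies in $B(0,p)$. Its inradius

$$r(S)=\min_{\|u\|=1}\ \max_{z\in Z(S)}u^\top z$$

is continuous in $S$. When $r(S)>0$, we also define

$$c(S)=\inf\Big\{\frac{u^\top z}{\|u\|\|z\|}\ \Big|\ u\ne0,\ z\text{ maximizes }u^\top z\text{ over }Z(S)\Big\}.$$

We call $S$ *nondegenerate* if its points are distinct and $r(S)>0$.

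The pattern is *$\Lambda$-poised* if every $s\in B(0,1)$ can be written as $\sum_i\lambda_is^i$ with $\sum_i\lambda_i=1$ and $\|\lambda\|_\infty\le\Lambda$. This holds for sets that are $\Lambda$-poised for linear or quadratic interpolation in the sense of Conn et al. (2009).

**Lemma 2** *If $r(S)>0$, the least $\Lambda$ for which $S$ is $\Lambda$-poised satisfies $1/r(S)\le\Lambda\le1+1/r(S)$. Every $\Lambda$-poised pattern has $r(S)\ge1/\Lambda$.*

*Proof* Let $S$ be $\Lambda$-poised, and let $\lambda^\pm$ represent $\pm s$, where $\|s\|\le1$. Then $a=(\lambda^+-\lambda^-)/(2\Lambda)$ belongs to $\mathcal A$ and $z(a)=s/\Lambda$. Hence $r(S)\ge1/\Lambda$. Conversely, $r(S)s=z(a)$ for some $a\in\mathcal A$, and $\lambda=(1,0,\dots,0)+a/r(S)$ represents $s$. ∎

For the *coordinate stencil* $\{0,\pm e_1,\dots,\pm e_n\}$ we have $Z=[-2,2]^n$. A maximizer $z$ satisfies $u^\top z=2\|u\|_1$ and $\|z\|\le2\sqrt n$. Testing $u=e_1$ and $z=(2,\dots,2)$ shows that

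$$r=2,\qquad c=1/\sqrt n. \tag{4}$$

## 4 Model building

We omit the iteration index, and write $x$ for the iterate and $y^i=x+\delta s^i$. Support vector regression produces $m(y)=\langle w,\varphi(y)\rangle+b$ by minimizing

$$\tfrac12\|w\|^2+C\sum_{i=0}^p\ell\big(f(y^i)-m(y^i)\big),\qquad \ell(t)=\max\{|t|-\varepsilon,0\}. \tag{5}$$

Throughout, the tube width $\varepsilon=\varepsilon(\delta)\ge0$ is a nondecreasing function with $\varepsilon(\delta)/\delta\to0$ as $\delta\to0$. We consider three feature maps, with the Frobenius inner product on matrices:

- **(L)** $\varphi(y)=y$;
- **(Q)** $\varphi(y)=(y,\ yy^\top)$;
- **(QC)** $\varphi(y)=\big(y-x,\ (y-x)(y-x)^\top\big)$.

The first two are those of Verdério et al. (2017). The third is (Q) with the origin moved to the iterate.

By the standard duality (Smola and Schölkopf 2004), $w=C\sum_ia_i\varphi(y^i)$, where $a$ maximizes over $\mathcal A$ the function

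$$D(a)=\sum_ia_if(y^i)-\varepsilon\|a\|_1-\frac C2\Big\|\sum_ia_i\varphi(y^i)\Big\|^2. \tag{6}$$

Put $\xi=x$ for (Q), and $\xi=0$ for (L) and (QC). Define

$$M(\xi)=(1+2\|\xi\|^2)I+2\xi\xi^\top,\qquad R^2=1+(2\|\xi\|+\delta)^2.$$

**Lemma 3** *Let $z=z(a)$ and $W=\sum_ia_is^i(s^i)^\top$. For (L), we have $g=C\delta z$ and $H=0$. For (Q) and (QC),*

$$g=C\delta\big(M(\xi)z+2\delta W\xi\big),\qquad H=2C\delta\big(\xi z^\top+z\xi^\top+\delta W\big). \tag{7}$$

*In all cases $\|\varphi(y^i)-\varphi(x)\|\le R\delta$. Hence $\|\sum_ia_i'\varphi(y^i)\|\le pR\delta$ for every $a'\in\mathcal A$.*

*Proof* Since $\sum_ia_i=0$, the linear part of $w$ is $w_1=C\delta z$, and its matrix part is $w_2=C\delta(\xi z^\top+z\xi^\top+\delta W)$. Now use $g=w_1+2w_2\xi$ and $H=2w_2$. The last claims follow by expanding $(\xi+\delta s^i)(\xi+\delta s^i)^\top$. ∎

Thus, for fixed $C$, both $g_k$ and $H_k$ are $O(\delta_k)$ along any run, and Lemma 1 gives $\delta_k\to0$.

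Call $u$ *generic* for $S$ if the numbers $u^\top s^i$ are distinct. If $S$ is nondegenerate, the generic vectors form an open dense set. For generic $u$, the function $u^\top z(a)$ has a unique maximizer $a^u$ on $\mathcal A$. Its entries are $+1$ above the median of these numbers, $-1$ below it, and $0$ at it. Since $\mathcal A$ is a polytope, there is $\mu(u)>0$ with

$$u^\top z(a^u)-u^\top z(a)\ge\mu(u)\|a-a^u\|_1\qquad\text{for all }a\in\mathcal A,$$

and we may take $\mu(\lambda u)=\lambda\mu(u)$ for $\lambda>0$.

**Lemma 4** *Let $u$ be generic, and let $|f(y^i)-f(x)-u^\top(y^i-x)|\le\omega$ for all $i$. If*

$$\mu(u)\delta>\omega+\varepsilon+CpR^2\delta^2,$$

*then $a^u$ is the only maximizer of (6).*

*Proof* By Lemma 3, the function $D(a)-\delta u^\top z(a)$ is Lipschitz continuous on $\mathcal A$ for the norm $\|\cdot\|_1$, with constant $\omega+\varepsilon+CpR^2\delta^2$. Hence $D(a^u)>D(a)$ for $a\ne a^u$. ∎

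All our counterexamples use objectives of the form

$$f_u(y)=u^\top y+\operatorname{dist}\big(y,B(x^0,\delta_0)\big)^2. \tag{8}$$

They are convex and satisfy A1 and A2. While the algorithm remains at $x^0$, its radii do not increase, so it sees only the linear part of $f_u$.

## 5 Ensuring Assumption A3 without constraints

In this section $\Omega=\mathbb R^n$ and $C$ is fixed. We require steps that are at least as good as the Cauchy step:

$$m_k(x^k+d^k)\le\min_{0\le t\le\Delta_k}m_k\big(x^k-tg_k/\|g_k\|\big). \tag{9}$$

Exact solutions of the trust-region subproblem qualify, and (9) implies (3). Taking $t=\Delta_k$ gives $g_k^\top d^k\le-\|g_k\|\Delta_k+\|H_k\|\Delta_k^2$, and therefore

$$\Big\|\frac{d^k}{\Delta_k}+\frac{g_k}{\|g_k\|}\Big\|^2\le\frac{2\|H_k\|\Delta_k}{\|g_k\|}. \tag{10}$$

**Theorem 2** *Suppose that A1, A2 and (9) hold. Let all patterns $S_k$ belong to a compact set $\mathcal S$ on which $\beta C\,r(S)>1$.*

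*(i) With (L) or (QC), Algorithm 1 converges. In particular, it converges if all patterns are $\Lambda$-poised and $\beta C>\Lambda$.*

*(ii) With (Q), it converges if, in addition, $c(S)\ge1/3$ on $\mathcal S$.*

*Proof* We know that $\{H_k\}$ is bounded and $\delta_k\to0$, so it remains to check A3. Fix $\gamma>0$. It suffices to show that every infinite subset of $K_\gamma$ has a subsequence along which the properties in A3 hold.

Let $a^k$ be the dual solution at iteration $k$. Choose the subsequence so that $x^k\to x^*$, $S_k\to S\in\mathcal S$ and $a^k\to a$. Put $u=\nabla f(x^*)\ne0$, and let $\xi$ denote the limit of the corresponding vectors in Lemma 3.

By A1, Lemma 3 and $\varepsilon(\delta)=o(\delta)$, the dual objectives divided by $\delta_k$ converge to $u^\top z(\cdot)$, uniformly on $\mathcal A$. Thus $z=z(a)$ maximizes $u^\top z$ over $Z(S)$. In particular,

$$u^\top z\ge r(S)\|u\|\qquad\text{and}\qquad\|z\|\ge r(S).$$

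By Lemma 3, $g_k/(C\delta_k)\to v=M(\xi)z$. Since $M(\xi)\succeq I$, we obtain $\beta\pi_k/\delta_k\to\beta C\|v\|>1$. This proves A3(a).

Next we show that $u^\top v>0$. This is clear if $\xi=0$. Otherwise $M(\xi)$ is a positive multiple of $I+thh^\top$, with $\|h\|=1$ and $0<t<1$. The least eigenvalue of $(uz^\top+zu^\top)/2$ is at least $(u^\top z-\|u\|\|z\|)/2$. If $c$ denotes the cosine between $u$ and $z$, it follows that

$$u^\top(I+thh^\top)z\ge\|u\|\|z\|\Big(c-\frac{t(1-c)}2\Big).$$

This Kantorovich-type bound is positive because $c\ge1/3$ and $t<1$.

Now suppose that $\Delta_k\to0$. The quotient $\|H_k\|/\|g_k\|$ is bounded along the subsequence, so (10) gives $d^k/\Delta_k\to-v/\|v\|$. Hence

$$\frac{f(x^k)-f(x^k+d^k)}{\Delta_k}\to\frac{u^\top v}{\|v\|}>0.$$

The predicted reduction is positive and is $O(\delta_k\Delta_k)$. Therefore $\rho_k\to+\infty$, and A3(b) follows.

For the last claim in (i), use Lemma 2 and the compact set $\{S\mid r(S)\ge1/\Lambda\}$. ∎

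Neither threshold can be lowered.

**Theorem 3** *Let $S_k=S$ for all $k$, where $S$ is nondegenerate, and suppose that (9) holds.*

*(i) If $\beta C\,r(S)<1$, there is $c_1>0$ with the following property. Whenever $\delta_0\le c_1$ and $\varepsilon(\delta)\le c_1\delta^2$, each of the three models stalls at $x^0=0$ on an objective (8).*

*(ii) If $c(S)<1/3$, then for every $C$, every tube and all parameters of Algorithm 1, model (Q) stalls for some $x^0$ and some objective (8).*

*Proof* (i) Write $r=r(S)$, and let $u$ be a unit vector with $\max_{z\in Z(S)}u^\top z=r$. Since $B(0,r)\subset Z(S)$, we have $ru=z(\bar a)$ for some $\bar a\in\mathcal A$.

Take $f=f_u$ and $x^0=0$, so that $\xi=0$. Let $a$ maximize (6), and put $z=z(a)$. From $D(a)\ge D(\bar a)$ and $u^\top z\le r$ we obtain

$$\|z\|^2\le r^2+\frac{2(p+1)\varepsilon}{C\delta^2}+p^2\delta^2\le r^2+\frac{2(p+1)c_1}{C}+p^2c_1^2.$$

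For small $c_1$, this gives $\beta\pi_k=\beta C\delta_k\|z\|<\delta_k$ at every iteration. Only Step 2 is ever executed.

(ii) Choose $u$ and a maximizer $v\in Z(S)$ whose cosine is below $1/3$. The inner product with $u$ is constant on the face of maximizers, so we may replace $v$ by a vertex of largest norm in that face. After a small perturbation within the normal cone at $v$, we may assume that $u$ is generic. Then $v=z(a^u)$, and the cosine $c$ between $u$ and $v$ is still below $1/3$.

Let $h$ be the unit vector in the direction of $u/\|u\|-v/\|v\|$. Then

$$u^\top(I+hh^\top)v=\|u\|\|v\|\,\frac{3c-1}{2}<0. \tag{11}$$

Put $x^0=Th$, and consider the model (7) with $a=a^u$. As $T\to\infty$,

$$\frac{g}{2C\delta T^2}\to(I+hh^\top)v,\qquad\frac{H}{2C\delta T^2}\to0,$$

uniformly for $0<\delta\le\delta_0$. By (10) and (11), we can fix $T$ so that every step $d$ satisfying (9) has $u^\top d>0$, for all radii $0<\delta\le\Delta\le\delta_0$.

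Finally take $f=f_{\lambda u}$. For large $\lambda$, Lemma 4 applies with $\omega=0$ for all $\delta\le\delta_0$, so $a^u$ is indeed the dual solution. Every trial step increases $f$ and is rejected. ∎

By Lemma 2, Theorem 3(i) applies whenever $\beta C<\Lambda-1$, where $\Lambda$ is the least poisedness constant of $S$. Combining the two theorems with (4) gives a critical dimension.

**Corollary 1** *Use model (Q) on the coordinate stencil, with $\beta C>1/2$ and steps satisfying (9). Algorithm 1 converges for all objectives and starting points satisfying A1 and A2 if and only if $n\le9$.*

Theorem 3(ii) also applies to the sets of $(n+1)(n+2)/2$ points used for quadratic interpolation. Consider the standard pattern

$$\{0\}\cup\{\pm e_i\}\cup\{(e_i+e_j)/2\mid i<j\},\qquad n=2q+1\ge33.$$

Split $\{2,\dots,n\}$ into sets $J_+$ and $J_-$ of size $q$, and assign weights as follows.

- The points $e_1$ and $(e_1+e_j)/2$ get $1$, the point $-e_1$ gets $-1$, and the origin gets $0$.
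- For $j\in J_\pm$, the point $e_j$ gets $\pm1$ and the point $-e_j$ gets $\mp1$.
- Midpoints with both indices in $J_\pm$ get $\pm1$, and those with one index in each set get $-2/q$.

These weights belong to $\mathcal A$ and maximize $e_1^\top z$. They give $z_1=q+2$, $z_j=(q+2)/2$ on $J_+$, and $z_j=-(q+4)/2$ on $J_-$. Hence $\|z\|^2/z_1^2>1+q/2\ge9$, and $c(S)<1/3$.

Good patterns nevertheless exist in every dimension. Figiel et al. (1977) show that there are $O(n)$ vectors $s^j$ and a number $b>0$ with $b\|u\|\le\sum_j|u^\top s^j|\le2b\|u\|$ for all $u$. After scaling, $S=\{0,\pm s^j\}$ is a pattern with $B(0,2b)\subset Z(S)\subset B(0,4b)$. Thus $c(S)\ge1/2$.

## 6 Convex constraints

### 6.1 Standard support vector regression

Here we allow the penalty to be a positive function $C(\delta)$. As in Verdério et al. (2017), sample points may lie outside $\Omega$.

**Theorem 4** *Let $n\ge2$, let $\Omega$ be neither $\mathbb R^n$ nor a single point, and let $x^0$ be any boundary point of $\Omega$. Let $S$ be nondegenerate, and suppose that $\sup_{0<\delta\le\delta_0}\delta C(\delta)<\infty$. Then there are an orthogonal matrix $U$ and an objective (8) for which Algorithm 1, with the pattern $US$ and model (L) or (QC), stalls at $x^0$. If $x^0=0$, the same holds for (Q).*

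*Proof* The normal cone $N$ of $\Omega$ at $x^0$ is closed and differs from both $\{0\}$ and $\mathbb R^n$. Since the unit sphere is connected, some unit vector $\nu\in N$ is a limit of vectors outside $N$.

Let $v$ be a vertex of $Z(S)$ of largest norm. Every other vertex $v'$ satisfies $v^\top v'<\|v\|^2$. Hence $v$ is the unique maximizer of $u^\top z$ over $Z(S)$ for all $u$ near $v$. Rotate the pattern so that $v=-\|v\|\nu$. We can then choose a generic $u$ near $v$ with $-u\notin N$, and for this choice $z(a^u)=v$.

Take $f=f_{\lambda u}$. The point $x^0$ is not stationary, because $-\lambda u\notin N$. Both $\delta C(\delta)$ and $\varepsilon(\delta)/\delta$ are bounded on $(0,\delta_0]$, so for large $\lambda$ Lemma 4 applies at all these radii. By Lemma 3,

$$g_k=C(\delta_k)\delta_kv\in-N.$$

Thus $\pi_k=0$ at every iteration. ∎

For example, take $\Omega=\{y\in\mathbb R^2\mid y_1+y_2\ge0\}$, $x^0=0$, the coordinate stencil, and a large multiple of $u=(2,1)$. Every model gradient is a positive multiple of $(1,1)$, although $(-1,1)$ is a feasible descent direction.

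*Remark 1* The effect does not depend on a large gradient. Let $\Omega$ be a half-space with normal $\nu$, and use (L) with a fixed penalty, a fixed nondegenerate pattern and exact subproblem solutions. Suppose that $x^k\to x^*$, that $u=\nabla f(x^*)$ is generic, and that $v=z(a^u)$ is not parallel to $\nu$. Lemma 4, with $\omega=o(\delta_k)$, gives $g_k=C\delta_kv$ for all large $k$. The optimality conditions of the subproblem then place every later step in $\operatorname{span}\{v,\nu\}$. So, whatever $n$ is, such a run must eventually lie in the two-dimensional plane $x^*+\operatorname{span}\{v,\nu\}$.

The growth rate in Theorem 4 is sharp.

**Proposition 1** *Suppose that A1 and A2 hold, that $r(S_k)\ge r_0>0$, that $\varepsilon(\delta)=O(\delta^2)$, and that $\delta C(\delta)\to\infty$ as $\delta\to0$. Then model (L) satisfies (2) along the run.*

*Proof* Let $G$ bound $\|\nabla f\|$ on the level set, and put $u=\nabla f(x)$. Comparing $m$ with the first-order Taylor polynomial in (5) gives

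$$\tfrac12\|w\|^2+C\sum_i\ell\big(f(y^i)-m(y^i)\big)\le\tfrac12\|u\|^2+C(p+1)L\delta^2/2. \tag{12}$$

For $a\in\mathcal A$, the sum on the left is at least $\delta(u-w)^\top z(a)-(p+1)(L\delta^2/2+\varepsilon)$. Maximize over $a$, and use $\frac12\|u\|^2-\frac12\|w\|^2\le G\|w-u\|$. This yields

$$(C\delta r_0-G)\|w-u\|\le C(p+1)(L\delta^2+\varepsilon).$$

If $C\delta r_0\ge2G$, we conclude that $\|w-u\|=O(\delta)$. Otherwise $\delta$ is bounded away from zero and $C\delta$ is bounded. Then $w$ is bounded by (12) and Lemma 1, so again $\|w-u\|=O(\delta)$. Finally, A1 extends the estimate to $B(x,\delta)$. ∎

Theorem 1 of Verdério et al. (2017) states that $\liminf_k\chi(x^k)=0$ when (2) holds, $\nabla f$ is Lipschitz and $f$ is bounded below on $\Omega$. Consider linear models with uniformly poised patterns, $\varepsilon=O(\delta^2)$ and $n\ge2$. It follows that the rule $C(\delta)=C_0\delta^{-s}$ guarantees a stationary accumulation point on every $\Omega$ exactly when $s>1$.

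### 6.2 Constrained support vector regression

Problem (5) prefers models with a small gradient. With constraints, it should prefer models for which the iterate is nearly stationary. We therefore replace $\frac12\|w\|^2$ by

$$\psi(w)=\max_{d\in\Omega-x}\Big(-w^\top d-\tfrac12\|d\|^2\Big)=\tfrac12\|w\|^2-\tfrac12\operatorname{dist}(x-w,\Omega)^2.$$

This function is convex and nonnegative, and $\nabla\psi(w)=-(P_\Omega(x-w)-x)$. With $C$ fixed, we obtain the linear model $m(y)=w^\top(y-x)+b$ by minimizing

$$\psi(w)+C\sum_{i=0}^p\ell\big(f(y^i)-m(y^i)\big). \tag{13}$$

Put $d=P_\Omega(x-w)-x$, so that $\pi_k=\|d\|$. The step is

$$d^k=td,\qquad t=\max\{t'\ge0\mid x+t'd\in\Omega,\ t'\|d\|\le\Delta_k\}. \tag{14}$$

We have $w^\top d\le-\|d\|^2$ and $t\ge\min\{1,\Delta_k/\|d\|\}$. The predicted reduction is thus at least $\pi_k\min\{\pi_k,\Delta_k\}$, which gives (3). For $\Omega=\mathbb R^n$, this is model (L) with the exact subproblem solution.

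We need poisedness only in feasible directions.

**A4** *There is $\sigma>1/\beta$ such that $(\Omega-x^k)\cap B(0,\sigma\delta_k)\subset C\delta_kZ(S_k)$ for all $k$.*

By Lemma 2, A4 holds for $\Lambda$-poised patterns when $\beta C>\Lambda$.

It also holds, with $\sigma=1$, when $\beta>1$, $C\ge\Lambda+1$, and each point of $\Omega\cap B(x^k,\delta_k)$ is an affine combination of the sample points with coefficients $\lambda$ bounded by $\Lambda$. Indeed, $a=(\lambda-(1,0,\dots,0))/C$ then belongs to $\mathcal A$. This is essentially the notion of poisedness of Hough and Roberts (2022), and it allows all sample points to be feasible.

The next lemma shows that the dual of (13) is the usual dual with one additional constraint.

**Lemma 5** *Under A4, problem (13) has a solution. For each solution, $d=-C\delta z(a)$, where $a$ maximizes the function (6) of model (L) over*

$$\{a'\in\mathcal A\mid x-C\delta z(a')\in\Omega\}.$$

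*Moreover, $\sum_ia_i(f(y^i)-m(y^i))\ge0$.*

*Proof* By A4 and convexity, $\Omega-x$ lies in the span $V$ of the pattern. So (13) depends only on $b$ and on the projection of $w$ onto $V$. It is continuous and coercive in these variables, and a solution exists.

Let $\zeta_i=f(y^i)-m(y^i)$, and note that $\ell(\zeta)=\max_{|\alpha|\le1}(\alpha\zeta-\varepsilon|\alpha|)$. The optimality conditions provide $a\in\mathcal A$ with

$$\ell(\zeta_i)=a_i\zeta_i-\varepsilon|a_i|,\qquad\nabla\psi(w)=C\delta z(a).$$

Hence $a_i\zeta_i\ge0$ and $d=-C\delta z(a)$. If $a'\in\mathcal A$ and $d'=-C\delta z(a')\in\Omega-x$, then

$$CD(a')=C\sum_i(a_i'\zeta_i-\varepsilon|a_i'|)-w^\top d'-\tfrac12\|d'\|^2\le C\sum_i\ell(\zeta_i)+\psi(w),$$

with equality for $a'=a$. ∎

In particular $\pi_k\le Cp\,\delta_k$, so $\pi_k$ does not approximate $\chi(x^k)$ at small radii. It still carries enough information.

**Lemma 6** *Suppose that A1 and A4 hold. There is $\kappa>0$, depending only on $L,C,p,\beta,\sigma$ and $\eta_1$, with the following properties, where $\chi=\chi(x)$.*

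*(a) If $\chi\ge\kappa(\delta+\varepsilon/\delta)$, then $\delta\le\beta\pi_k$.*

*(b) If $\chi\ge\kappa(\Delta+\varepsilon/\delta)$, then $\rho_k\ge\eta_1$ and $f(x)-f(x+d^k)\ge\chi\|d^k\|/\kappa$.*

*Proof* Put

$$u=\nabla f(x),\qquad Q(d')=u^\top d'+\tfrac12\|d'\|^2,\qquad E=C(p+1)(L\delta^2/2+\varepsilon).$$

The minimizer of $Q$ over $\Omega-x$ is $d^*=P_\Omega(x-u)-x$. It satisfies $\|d^*\|=\chi$ and $u^\top d^*\le-\chi^2$.

By A1, $|CD(a')+Q(-C\delta z(a'))|\le E$ for all $a'\in\mathcal A$. Lemma 5, A4 and the symmetry of $Z$ therefore give

$$Q(d)\le Q(d')+2E\qquad\text{for all }d'\in(\Omega-x)\cap B(0,\sigma\delta). \tag{15}$$

(a) Suppose that $\|d\|<\delta/\beta$, and let $\vartheta=\sigma-1/\beta>0$. If $\|d^*-d\|\ge\vartheta\delta$, the point

$$d'=d+\vartheta\delta\,\frac{d^*-d}{\|d^*-d\|}$$

is admissible in (15). Convexity and the inequality $Q(d)-Q(d^*)\ge\frac12\|d-d^*\|^2$ give $Q(d')\le Q(d)-\frac12\vartheta\delta\|d-d^*\|$. Hence $\|d-d^*\|\le4E/(\vartheta\delta)$.

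Whether or not $\|d^*-d\|\ge\vartheta\delta$, we obtain $\chi\le\sigma\delta+4E/(\vartheta\delta)$. For large $\kappa$ this contradicts the hypothesis.

(b) Since $\delta\le\Delta$, part (a) shows that a step is computed. For large $\kappa$, the hypothesis also implies

$$\chi\ge2\sigma\delta,\qquad 8E\le\sigma\delta\chi,\qquad LCp\Delta+2E/\delta\le(1-\eta_1)\sigma\chi.$$

Taking $d'=\sigma\delta d^*/\chi$ in (15), we find

$$P:=-u^\top d\ge-Q(d)\ge\tfrac34\sigma\delta\chi-2E\ge\tfrac12\sigma\delta\chi.$$

Multiply the last inequality of Lemma 5 by $C$ and use A1. This gives $-w^\top d\le P+E$, so the predicted reduction is at most $t(P+E)$.

Since $t\|d\|\le\Delta$ and $\|d\|\le Cp\delta$, the actual reduction is at least

$$t\big(P-LCp\,\delta\Delta/2\big)\ge t(\eta_1P+E).$$

Hence $\rho_k\ge\eta_1$. Finally $t\ge\|d^k\|/(Cp\delta)$, so the actual reduction is at least $\eta_1\sigma\chi\|d^k\|/(2Cp)$. ∎

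**Theorem 5** *Suppose that A1, A2 and A4 hold. Algorithm 1, with a fixed penalty, the models (13) and the steps (14), converges on every nonempty closed convex set $\Omega$.*

*If moreover $\varepsilon(\delta)\le c_1\delta^2$ and Step 2 always chooses $\Delta_{k+1}=\delta_{k+1}$, it reaches $\chi(x^k)<\gamma$ within $O(\gamma^{-2})$ iterations as $\gamma\to0$. Each iteration needs at most $p+2$ evaluations.*

*Proof* Here $H_k=0$, so $\delta_k\to0$ by Lemma 1. Lemma 6 then implies A3, and Theorem 1 applies.

For the second claim, we have $\Delta_k=\delta_k$. While $\chi(x^k)\ge\gamma$, Lemma 6 shows that a radius below $\gamma/(\kappa(1+c_1))$ is never reduced. Thus

$$\delta_k\ge\underline\delta:=\min\Big\{\delta_0,\ \frac{\tau_1\gamma}{\kappa(1+c_1)}\Big\}.$$

Each iteration with $\rho_k\ge\eta_1$ lowers $f$ by at least $\eta_1\min\{\beta^{-1},\beta^{-2}\}\underline\delta^2$. The number $N_1$ of such iterations is therefore $O(\gamma^{-2})$. The number $N_2$ of the remaining ones satisfies $\underline\delta\le\delta_0\tau_2^{N_1}\tau_1^{N_2}$, so it is also $O(\gamma^{-2})$. ∎

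## 7 Conclusion

A fixed penalty destroys the accuracy of support vector models at small radii, yet the algorithm can still converge. Without constraints, the penalty acts as a bound on the poisedness constant. The uncentered quadratic kernel adds an angle condition, which centering removes. With constraints, standard linear regression needs $\delta C(\delta)$ to be unbounded, whereas the regression (13) works with a fixed penalty.

We have not settled the borderline case $\beta C\,r(S)=1$. Nor have we shown that all accumulation points are stationary when $\Delta_k$ does not tend to zero. The practical performance of (13) remains to be tested.
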